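# Universal Pseudoentropy Witnesses for Long Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Vadhan (2025) proved that if $Y$ has logarithmic length, then one random variable, indistinguishable from $Y$ given $X$, attains the pseudoentropy of $Y$ for Shannon entropy, min-entropy and many other notions at once. We ask whether such a universal witness exists when $Y$ is longer, even if the witness need not be efficient.

The answer is all or none. If satisfiability of circuits with $\ell(n)$ inputs has polynomial-size circuits, then every finite family of efficient entropy notions shares a witness at length $\ell$. Otherwise, for *any* two notions that are not proportional, some source of length $\ell$ has no common witness. In particular, Shannon entropy and min-entropy always share a witness if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$.

We also show how much universality survives unconditionally at every length. It survives in full when $X$ is short. When $Y$ is efficiently samplable from $X$, one witness attains half of every list-guessing pseudoentropy, up to a small loss in the list size. The constant $1/2$ is optimal under the SXDH assumption. For general sources, the optimal fraction at additive error $\delta$ is $\Theta(1/\log(1/\delta))$, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

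## 1 Introduction

### 1.1 Background on Universal Witnesses

A *source of length $\ell=\ell(n)$* is an ensemble $(X,Y)$ of pairs of strings of length $\mathrm{poly}(n)$, where the *label* $Y$ has $\ell$ bits. A *witness* for the source is an $\ell$-bit random variable $Z$, jointly distributed with $X$, such that $(X,Z)\approx^c(X,Y)$. Here $\approx^c$ denotes indistinguishability by polynomial-size circuits. The source has pseudoentropy at least $k$ if some witness has entropy at least $k$ given $X$ [HILL99, HLR07].

This definition depends on the notion of entropy. A convex function $\varphi$ on probability vectors gives the notion
$$\mathsf H_\varphi(Z|X)=-\mathbb E_{x\sim X}\big[\varphi(Z|_{X=x})\big].$$
Suitable choices of $\varphi$ give Shannon entropy and, up to a monotone change of variables, average min-entropy and collision entropy. In principle, each notion could require its own witness.

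**Definition 1.1.** Entropy notions $\varphi_1,\dots,\varphi_k$ are *compatible at length $\ell$* if for every source of length $\ell$ and all witnesses $Z_1,\dots,Z_k$, there is a witness $Z$ with
$$\mathsf H_{\varphi_i}(Z|X)\ge \mathsf H_{\varphi_i}(Z_i|X)-\mathrm{negl}(n)\qquad\text{for all } i.$$

For short labels, Vadhan and Zheng [VZ12, Zhe14] characterized pseudoentropy by computational hardness, one notion at a time. Casacuberta, Dwork and Vadhan [CDV24] used multicalibration to handle several notions together when $\ell=O(1)$. The universal simulator of Hu and Vadhan [HV25] reaches logarithmic length and has the following consequence.

**Theorem 1.2 ([HV25], informally stated).** *If $\ell=O(\log n)$, then every finite family of entropy notions with efficiently computable subgradients is compatible at length $\ell$.*

There is a familiar reason for the restriction on $\ell$ in these works. If $f$ is a one-way permutation, then a uniform $Y$ is hard to predict from $f(Y)$ but has no pseudoentropy given $f(Y)$. This example says nothing against compatibility, since $Y$ is its own universal witness. Indeed, Definition 1.1 mentions neither predictors nor efficient simulators. So we ask whether compatibility needs short labels at all.

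### 1.2 Our Contributions

Call $\ell$ *SAT-easy* if, for every polynomial $P$, satisfiability of circuits with $\ell(n)$ inputs and description length $P(n)$ is decided by circuits of size $\mathrm{poly}(n)$. Entropy notions and their efficiency are defined in Section 2.1.

**Theorem 1.3 (All or none).** *Let $\ell$ be polynomially bounded.*

1. *If $\ell$ is SAT-easy, then every finite family of efficient entropy notions is compatible at length $\ell$.*
2. *If $\ell$ is not SAT-easy, then two entropy notions are compatible at length $\ell$ only if one is a scalar multiple of the other.*

Logarithmic lengths are SAT-easy by exhaustive search. The length $\ell=n$ is SAT-easy exactly when $\mathsf{NP}\subseteq\mathsf{P/poly}$. By padding, no $\ell=\omega(\log n)$ is SAT-easy unless 3-SAT on $w$ variables has circuits of size $2^{o(w)}$. Under the nonuniform exponential-time hypothesis, the length in Theorem 1.2 is therefore optimal for every nonproportional pair of notions.

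The conflict between two notions can be large. For some sources, every witness that attains a constant fraction of the pseudo-Shannon entropy has min-entropy $O(1)$, although the pseudo-min-entropy is at least $n$ (Theorem 2.6).

We then ask what *fraction* of every pseudoentropy one witness can attain. We measure this by the list-guessing entropies, with additive error $\delta$ and a small loss in the list size (Definition 2.8). The guarantees below are unconditional, and their overhead is polynomial in $\ell$ rather than in $2^\ell$.

| Setting | Fraction attained | Optimality |
|---|---|---|
| $X$ has logarithmic length | $1$, with no loss in list size | |
| Witnesses may also resample $X$ | $1$ | |
| $Y$ is efficiently samplable from $X$ | $1/2$ | tight as $\delta\to0$ under SXDH |
| Arbitrary source | $\Omega(1/\log(1/\delta))$ | tight unless $\mathsf{NP}\subseteq\mathsf{P/poly}$ |

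The closest earlier work on the positive side is [HV25]. Our Lemma 4.1 adapts their Enhanced Regularity Lemma, which builds on [TTV09, JP14, DKRRY21]. Gopalan, Prabhakaran and Tankala [GPT26] recently constructed universal hardness certificates of another kind, also treating label distributions as explicit vectors. For long strings, minimax arguments for a single entropy notion go back to Barak, Shaltiel and Wigderson [BSW03]; see also [Skó13]. Letting the witness resample $X$ gives the *relaxed* pseudoentropy of [GW11, Rey11].

On the negative side, Krenn, Pietrzak, Wadia and Wichs [KPWW16] refuted the chain rule for pseudo-min-entropy assuming only $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. We follow them in using indistinguishable yes- and no-instances as side information, with a label that opens some of them. To our knowledge, common witnesses for long strings have not been studied before.

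### 1.3 An Example

Let $X$ be a circuit that is uniquely satisfiable with probability $1/2$ and unsatisfiable otherwise, and suppose the two cases are indistinguishable. Fix two special labels $\mathtt a,\mathtt b$. For $\theta\in[0,1/2]$, define $Z_\theta$ by these conditional probabilities.

| | $\mathtt a$ | $\mathtt b$ | the solution of $X$ |
|---|---|---|---|
| $X$ satisfiable | $\theta$ | $1/2-\theta$ | $1/2$ |
| $X$ unsatisfiable | $1-\theta$ | $\theta$ | $0$ |

The column sums do not depend on $\theta$, and in the first two columns an observer cannot tell the row. Hence all the pairs $(X,Z_\theta)$ are indistinguishable. An observer can tell the column, so by concavity every witness is essentially dominated by some $Z_\theta$.

Shannon entropy is maximized when $\mathtt a$ and $\mathtt b$ have the same *ratio* in both rows, at $\theta=1/3$. Collision entropy is maximized when they have the same *difference*, at $\theta=3/8$. No witness is optimal for both.

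## 2 Technical Overview

### 2.1 Notation

We use the functional notation of [HV25]. Let $L=2^\ell$, let $\Delta_L$ be the probability simplex, and let $|X|$ be the bit length of $X$. A source is given by the law $\mu$ of $X$ and the conditional law $g^*(x)\in\Delta_L$ of $Y$. A candidate witness is given in the same way by a function $s$, and $\mathsf H_\varphi(s)=-\mathbb E_{x\sim\mu}\varphi(s(x))$. For a real function $f$ on pairs, put
$$\langle s,f\rangle=\mathbb E_{x\sim\mu}\mathbb E_{y\sim s(x)}f(x,y).$$

Distinguishers are Boolean circuits $D(x,y)$, and negation gates are free. We write $\mathsf{Ind}(g^*;T,\varepsilon)$ for the set of $s$ with $|\langle s-g^*,D\rangle|\le\varepsilon$ for all $D$ of size at most $T$. If $|f|\le B$ and every threshold test $\mathbb I[f\ge\theta]$ has advantage at most $\varepsilon$, then integrating over $\theta$ gives
$$|\langle s-g^*,f\rangle|\le 2B\varepsilon. \tag{1}$$

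**Definition 2.1.** An *entropy notion* is a function $\varphi$ on finite probability vectors with the following properties.

1. It is convex on each $\Delta_L$ and vanishes on point masses.
2. It is unchanged by permuting coordinates or appending zeros.
3. For some constant $c\ge1$ and all $L$ and $v,v'\in\Delta_L$,
$$|\varphi(v)-\varphi(v')|\le c\,(\log_2 2L)^c\,\|v-v'\|_1^{1/c}.$$

By Item 3 and Jensen's inequality, a negligible change in statistical distance changes $\mathsf H_\varphi$ negligibly.

A vector $h$ is an *$\varepsilon$-subgradient* of $\varphi$ at $v\in\Delta_L$ if $\varphi(v')\ge\varphi(v)+\langle v'-v,h\rangle-\varepsilon$ for all $v'\in\Delta_L$. The *histogram* of a rational vector lists its distinct values and their multiplicities in binary.

**Definition 2.2.** An entropy notion is *efficient* if circuits of size polynomial in their input length and $1/\varepsilon$ can do the following. Given the histogram of $v\in\Delta_L$, they output one number for each distinct value, of magnitude $\mathrm{poly}(\log 2L,1/\varepsilon)$. Assigning these numbers to the corresponding coordinates gives an $\varepsilon$-subgradient at $v$. A family is efficient if the same polynomials and the same constant $c$ work for all its members.

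Here are some efficient notions.

- Shannon entropy has $\varphi(v)=\sum_y v_y\log_2v_y$. By Gibbs' inequality we can take $h_y=\log_2\big((1-\varepsilon/4)v_y+\varepsilon/(4L)\big)$.
- Collision probability has $\varphi(v)=\|v\|_2^2-1$ and $h=2v$.
- Let $\mathsf{top}_m(v)$ be the sum of the $m$ largest coordinates. For $\varphi=\mathsf{top}_m-1$, let $h$ be the indicator of these coordinates, with ties shared equally. These notions form an efficient family.

We write $\mathsf G_m$ for the last entropy and call it a *list-guessing entropy*. It is the probability that the best $m$ guesses all miss the label. Thus $\mathsf G_1=1-2^{-\mathsf H_{\text{avg-min}}}$. The whole sequence $(\mathsf G_m)$ gives the law of the label's rank $R$ in the optimal guessing order. It nearly determines Shannon entropy, by the standard bounds
$$\mathbb E\log_2R\le\mathsf H_{\mathrm{Sh}}\le\mathbb E\log_2R+\log_2(1+\ln L).$$

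Finally, let $\psi$ be the convex conjugate of $\varphi$ on $\Delta_L$. The Fenchel–Young divergence is
$$\Gamma_\varphi(g^*,h)=\mathbb E_{x\sim\mu}\big[\varphi(g^*(x))+\psi(h(x,\cdot))\big]-\langle g^*,h\rangle.$$
If each $h(x,\cdot)$ is an exact subgradient at $s(x)$, this is the Bregman divergence $\mathsf D_\varphi(g^*\|s)$ that measures hardness in [HV25].

### 2.2 Formal Statement of Results

#### 2.2.1 Exact Universality

**Theorem 2.3.** *Let $\Phi$ be an efficient family. Consider a source for which $\ell$ is SAT-easy or $|X|=O(\log n)$. For all polynomials $T$ and $1/\varepsilon$, there are a polynomial $T'$ and $s\in\mathsf{Ind}(g^*;T,\varepsilon)$ such that*
$$\mathsf H_\varphi(s)\ge\mathsf H_\varphi(s')-\varepsilon\qquad\text{for all }\varphi\in\Phi,\ s'\in\mathsf{Ind}(g^*;T',1/T').$$
*Moreover, for each $\varphi\in\Phi$ there is a function $h$ of circuit size $T'$ such that each $h(x,\cdot)$ is an $\varepsilon$-subgradient at $s(x)$ and*
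$$\mathsf H_\varphi(s)-\mathsf H_\varphi(g^*)\ge\Gamma_\varphi(g^*,h)-\varepsilon.$$

Without side information, no efficiency assumption on $\varphi$ is needed. Recall that $v'$ *majorizes* $v$ if $\mathsf{top}_m(v')\ge\mathsf{top}_m(v)$ for all $m$. In that case $v$ is a mixture of permutations of $v'$, so it has at least as much entropy under every notion.

**Theorem 2.4.** *Suppose $X$ is constant. For all $T$ and $\varepsilon\le1/2$, there are $T'=\mathrm{poly}(\ell,T,1/\varepsilon)$ and $s\in\mathsf{Ind}(g^*;T,\varepsilon)$ such that every $s'\in\mathsf{Ind}(g^*;T',\varepsilon)$ is within statistical distance $2\varepsilon$ of a distribution that majorizes $s$.*

#### 2.2.2 Incompatibility

**Theorem 2.5.** *Let $\ell$ be polynomially bounded and not SAT-easy, and let $\varphi_1,\varphi_2$ be linearly independent entropy notions. There are a constant $\gamma>0$, an infinite set $I$, and a source of length $\ell$ with witnesses $Z_1,Z_2$ such that the following holds. For every witness $Z$ and all large $n\in I$, some $i\in\{1,2\}$ has*
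$$\mathsf H_{\varphi_i}(Z|X)\le\mathsf H_{\varphi_i}(Z_i|X)-\gamma.$$

**Theorem 2.6.** *Suppose $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, and let $1\le k_1\le k_2$ be polynomially bounded integers. There is a source with the following properties for $n$ in an infinite set. One witness has average min-entropy $k_1$, another has Shannon entropy $k_2$, and every witness satisfies*
$$\mathsf H_{\mathrm{Sh}}(Z|X)\le k_1+1+2k_2\cdot2^{-\mathsf H_{\text{avg-min}}(Z|X)}+\mathrm{negl}(n).$$

#### 2.2.3 Approximate Universality

**Theorem 2.7.** *Fix a source, a size bound $T$, and $\varepsilon,\delta\in(0,1/2]$. Below, $m,m'$ range over all integers with $1\le m\le m'\le L$.*

1. *Suppose $Y=A(X)$ for a randomized circuit $A$ of size $T_A$. There are $T'=\mathrm{poly}(|X|,\ell,T,T_A,1/\varepsilon)$ and $s\in\mathsf{Ind}(g^*;T,\varepsilon)$ such that every $s'\in\mathsf{Ind}(g^*;T',\varepsilon)$ satisfies*
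$$\mathsf G_m(s)\ge\tfrac12\,(1-m/m')\,\mathsf G_{m'}(s')-2\varepsilon.$$
2. *There are $T'=\mathrm{poly}(|X|,\ell,T,1/\varepsilon)$ and a joint distribution $\omega$, which is $(T,\varepsilon)$-indistinguishable from $(X,Y)$, such that every $(T',\varepsilon)$-indistinguishable joint distribution $\omega'$ satisfies*
$$\mathsf G_m(\omega)\ge(1-m/m')\,\mathsf G_{m'}(\omega')-2\varepsilon.$$
3. *There is $s\in\mathsf{Ind}(g^*;T,\varepsilon)$ such that every $s'\in\mathsf{Ind}(g^*;T,\varepsilon)$ satisfies*
$$\mathsf G_m(s)\ge\frac{\mathsf G_m(s')}{2\lceil\log_2(1/\delta)\rceil}-\delta.$$

Taking $m\approx\varepsilon m'$ shows that the factor $1-m/m'$ costs about $\log_2(1/\varepsilon)$ bits. Our lower bounds allow the same loss.

**Definition 2.8.** Let $\rho,\delta>0$ be constants. A source has *ratio $\rho$ at accuracy $\delta$* if for every polynomial $T$ there is a polynomial $T'$ with the following property. For all large $n$, some $s\in\mathsf{Ind}(g^*;T,1/T)$ satisfies
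$$\mathsf G_m(s)\ge\rho\,(1-m/m')\,\mathsf G_{m'}(s')-\delta$$
for all $s'\in\mathsf{Ind}(g^*;T',1/T')$ and all $1\le m\le m'\le L$.

**Theorem 2.9.** *Let $\delta\in(0,1/2]$.*

1. *Assume SXDH. If every source with $Y$ efficiently samplable from $X$ has ratio $\rho$ at accuracy $\delta$, then $\rho\le1/2+2\delta$.*
2. *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. If every source has ratio $\rho$ at accuracy $\delta$, then $\rho\le4/\lfloor\log_2(1/\delta)\rfloor$.*

If $\mathsf{NP}\subseteq\mathsf{P/poly}$, Theorem 2.3 gives ratio $1$ for every source.

### 2.3 Proof Idea: Counting and Transportation

Hu and Vadhan showed that a simulator is optimal for $\varphi$ once it fools the test given by its own subgradient. For symmetric $\varphi$, that test needs only the probability of the current label and the histogram of $s(x)$. Approximate counting supplies the histogram.

When counting is hard, $x$ can have a hidden *mode* that determines how many labels of each visible *type* it admits. A witness may couple modes to types in any way that preserves both marginals. Maximizing entropy is then an optimization over a transportation polytope. Every such polytope arises from a source, and a single cycle of suitable length separates any two entropy notions.

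The constant $1/2$ comes from duality. A certificate of low pseudoentropy is the sum of an efficient function of $(x,y)$ and an arbitrary function of $x$. A sampler for $Y$ lets us shift the two summands so that both are essentially nonnegative. If their sum passes a threshold, one of them passes half of it, as in the vertex-cover dual of weighted matching.

## 3 Preliminaries

We use the following known results.

**Minimax** [Sio58]. Consider finitely many continuous concave functions on a compact convex set. If no point makes all of them nonnegative, then some convex combination of them is negative everywhere.

**Hoffman's bound** [Hof52]. For a fixed feasible system of linear constraints, the distance from any point to the feasible set is at most a constant times the point's largest constraint violation.

**Approximate counting** [Sto83, CMV13]. An *$\alpha$-counter* maps each circuit $C$ with $\ell$ inputs to an integer in $[\#C,(1+\alpha)\#C]$, where $\#C$ is its number of solutions. Such an integer can be computed with failure probability $2^{-k}$ in randomized time $\mathrm{poly}(|C|,1/\alpha,k)$, using satisfiability queries on circuits with the same $\ell$ inputs. The algorithm adds random parity constraints and lists the surviving solutions. By fixing its coins, we get polynomial-size counters whenever $\ell$ is SAT-easy and $|C|,1/\alpha\le\mathrm{poly}(n)$.

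**SXDH.** This assumption provides a sequence of groups $\mathbb G_1,\mathbb G_2$ of prime order $p\ge2^n$ with efficient operations and an efficient nondegenerate pairing. Elements have unique, efficiently recognizable encodings. The decisional Diffie–Hellman problem is assumed hard for polynomial-size circuits in both groups. Write $[\mathbf R]_i$ for the entrywise exponentiation of a matrix $\mathbf R$ in $\mathbb G_i$. The assumption implies *rank hiding* [BHHO08, NS09]: for fixed dimensions, the encodings $[\mathbf R]_i$ of uniformly random matrices of any two positive ranks are indistinguishable.

We also need a standard consequence of worst-case hardness (compare [KPWW16]).

**Lemma 3.1.** *Suppose $w=w(n)$ is not SAT-easy. For $n$ in an infinite set $I$, there are computationally indistinguishable distributions $\mathcal D_0,\mathcal D_1$ on polynomial-size circuits with $w$ inputs, where every circuit from $\mathcal D_b$ has exactly $b$ solutions.*

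*Proof.* The Valiant–Vazirani reduction [VV86] adds no inputs and preserves unsatisfiability. It makes a satisfiable circuit uniquely satisfiable with probability $\Omega(1/w)$. We can repeat it and fix its coins. Hence for some polynomial description length $P$, no polynomial-size circuits separate unsatisfiable from uniquely satisfiable instances.

Suppose that at some $n$, every pair $(\mathcal D_0,\mathcal D_1)$ is distinguished with advantage $1/t$ in size $t$. By minimax, some distribution on size-$t$ circuits accepts each yes-instance with probability at least $1/t$ higher than each no-instance. A threshold of $O(Pt^2)$ sampled circuits then separates all instances, by Hoeffding's inequality and a union bound.

So for every $c$, infinitely many $n$ have an $(n^c,n^{-c})$-indistinguishable pair. Choose such values $n_1<n_2<\cdots$, one for each $c$, and let $I$ consist of them. ∎

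## 4 Exact Universality

### 4.1 An Enhanced Regularity Lemma for Long Labels

Let $1/\alpha\ge2$ be an integer and let $\kappa=\ell/\alpha^2$. A *score* is a function $a(x,y)\in\{0,\dots,\kappa\}$. It defines a simulator by
$$s_a(x)_y\propto(1+2\alpha)^{a(x,y)}.$$
Let $N_i(x)$ be the number of labels $y$ with $a(x,y)=i$.

**Lemma 4.1.** *For every source, size bound $T$ and $\alpha$-counter, there are a score $a$ and an integer vector $\hat N(x)$ for each $x$ such that:*

1. *$N_i(x)\le\hat N_i(x)\le(1+\alpha)N_i(x)$ for all $i$ and $x$.*
2. *$a$ and $\hat N$ have circuits with counter gates. The circuit size and the query length are at most a fixed polynomial in $|X|,\ell,T,1/\alpha$, and the queries depend only on $x$.*
3. *For every Boolean circuit $\tau$ of size $T$, the test $D(x,y)=\tau(x,y,a(x,y),\hat N(x))$ satisfies $|\langle s_a-g^*,D\rangle|\le\alpha$.*

*Proof.* We build scores $a_0=0,a_1,\dots$ and count vectors $\hat N^0,\hat N^1,\dots$. At stage $t$, an ordinary circuit of size $O((t+1)(T+\log\kappa))$ computes $a_t(x,y)$ from the inputs
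$$x,\ y,\ \hat N^0(x),\dots,\hat N^{t-1}(x).$$
To define $\hat N^t_i(x)$, fix all inputs of this circuit except $y$, append the test "output $=i$", and apply the counter. Earlier counts enter this query as constants, so counter gates are never nested inside queries.

If $(a_t,\hat N^t)$ satisfies Item 3, stop. Otherwise, after a possible negation, some test $D$ of that form has $\langle g^*-s_{a_t},D\rangle>\alpha$. Set $a_{t+1}=a_t+D$.

To bound the number of stages, let $\Psi_t=\mathbb E[-\ln s_{a_t}(X)_Y]\ge0$ and $\eta=\ln(1+2\alpha)\in[\alpha,2\alpha]$. Hoeffding's lemma gives
$$\begin{aligned}
\Psi_{t+1}-\Psi_t&=\mathbb E_x\ln\mathbb E_{y\sim s_{a_t}(x)}e^{\eta D(x,y)}-\eta\langle g^*,D\rangle\\
&\le\eta\langle s_{a_t}-g^*,D\rangle+\eta^2/8\\
&\le-3\alpha^2/4.
\end{aligned}$$
Since $\Psi_0=\ell\ln2$, there are fewer than $\kappa$ updates. Items 1 and 2 hold by construction. ∎

### 4.2 Universal Witnesses

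*Proof of Theorem 2.3.* Let $B=\mathrm{poly}(\ell,1/\varepsilon)$ bound the $(\varepsilon/4)$-subgradients of Definition 2.2 on at most $2L$ labels. Choose an integer $1/\alpha=\mathrm{poly}(\ell,1/\varepsilon)$ with $\alpha\le\min(\varepsilon,1/2)$ and
$$2\alpha B+c(\ell+2)^c(2\alpha)^{1/c}\le\varepsilon/4. \tag{2}$$

We first show that approximate counts give approximate subgradients. Consider any $a,\hat N$ satisfying Item 1 of Lemma 4.1, and fix $x$. For each $i$, add $\hat N_i(x)-N_i(x)$ dummy labels of score $i$. Let $\hat v$ be the distribution on the enlarged alphabet that gives each label of score $i$ weight proportional to $(1+2\alpha)^i$.

The vector $v=s_a(x)$ is $\hat v$ conditioned on the original labels, which have mass at least $1/(1+\alpha)$. After padding $v$ with zeros, we therefore have $\|v-\hat v\|_1\le2\alpha$.

The histogram of $\hat v$ is computable from $\hat N(x)$. For $\varphi\in\Phi$, let $h(x,\cdot)$ be the resulting $(\varepsilon/4)$-subgradient at $\hat v$. By (2), every $v'\in\Delta_L$ satisfies
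$$\begin{aligned}
\varphi(v')-\langle v',h(x,\cdot)\rangle&\ge\varphi(\hat v)-\langle\hat v,h(x,\cdot)\rangle-\varepsilon/4\\
&\ge\varphi(v)-\langle v,h(x,\cdot)\rangle-\varepsilon/2.
\end{aligned}\tag{3}$$
So $h(x,\cdot)$, restricted to the original labels, is an $(\varepsilon/2)$-subgradient at $v$.

The thresholds of $h(x,y)$ are computable from $a(x,y)$ and $\hat N(x)$ in size $T_\Phi=\mathrm{poly}(\ell,1/\varepsilon)$. Apply Lemma 4.1 with size bound $T+T_\Phi$, and put $s=s_a$. Then $s\in\mathsf{Ind}(g^*;T,\varepsilon)$. By (1) and (2), $|\langle s-g^*,h\rangle|\le\varepsilon/4$.

Next we remove the counter gates. If $\ell$ is SAT-easy, use a polynomial-size counter in the lemma. If $|X|=O(\log n)$, use the exact counter and store its answers for every $x$ in a table. In both cases, $h$ and its thresholds have ordinary circuits of size at most some polynomial $T'\ge1/\alpha$.

Now let $s'\in\mathsf{Ind}(g^*;T',1/T')$. Then $|\langle s'-g^*,h\rangle|\le\varepsilon/4$. Averaging (3) with $v'=s'(x)$ gives
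$$\mathsf H_\varphi(s')\le\mathsf H_\varphi(s)+\langle s-s',h\rangle+\varepsilon/2\le\mathsf H_\varphi(s)+\varepsilon.$$
Finally, (3) says that $\psi(h(x,\cdot))\le\langle v,h(x,\cdot)\rangle-\varphi(v)+\varepsilon/2$. Hence
$$\Gamma_\varphi(g^*,h)\le\mathsf H_\varphi(s)-\mathsf H_\varphi(g^*)+\langle s-g^*,h\rangle+\varepsilon/2,$$
which proves the last claim. ∎

*Proof of Theorem 1.3, Item 1.* For each integer $b\ge1$, apply Theorem 2.3 with $T=1/\varepsilon=n^b$ to get $s_b$ and $T'_b$. Choose increasing $n_b$ such that the given witnesses all lie in $\mathsf{Ind}(g^*;T'_b,1/T'_b)$ for $n\ge n_b$. Define $Z$ using $s_b$ when $n_b\le n<n_{b+1}$. Then $Z$ is a witness, and its entropy deficits are negligible. ∎

*Proof of Theorem 2.4.* Apply Lemma 4.1 with $\alpha=1/\lceil1/\varepsilon\rceil$, size bound $T+O(\log\kappa)$, and the exact counter. The counter's answers are constants and can be hardwired. Put $s=s_a$ and $S_i=\{y:a(y)\ge i\}$ for $0\le i\le\kappa+1$. Let $T'$ bound the size needed to decide membership in $S_i$.

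Both $s$ and $s'$ agree with $g^*$ on each $S_i$ to within $\varepsilon$. So whenever $m=|S_i|$,
$$\mathsf{top}_m(s')\ge s'(S_i)\ge\mathsf{top}_m(s)-2\varepsilon.$$
Between consecutive values of $|S_i|$, the function $\mathsf{top}_m(s)$ is linear in $m$, while $\mathsf{top}_m(s')$ is concave. Thus $\mathsf{top}_m(s')\ge\mathsf{top}_m(s)-2\varepsilon$ for all $m$.

Move mass $\min(2\varepsilon,1-\|s'\|_\infty)$ from the lightest labels of $s'$ to its heaviest label. For $m\ge1$, the new top-$m$ sum is $\min(1,\mathsf{top}_m(s')+2\varepsilon)$. The new distribution therefore majorizes $s$. ∎

## 5 Incompatibility of Entropy Notions

### 5.1 Realizing Transportation Polytopes

A *pattern* consists of the following data:

- a fixed bipartite graph with *modes* $U$, *types* $J$, and edges $E\subseteq U\times J$;
- a fixed distribution $\pi^*$ on $E$ whose two marginals have full support;
- a positive integer *multiplicity* $N_{uj}$ for each edge, which may depend on $n$.

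Set $N_{uj}=0$ for non-edges. Let $\Pi$ be the polytope of distributions on $E$ with the same marginals as $\pi^*$.

**Definition 5.1.** A source *realizes* the pattern if there are a function $u(x)\in U$ and a polynomial-size circuit $\mathsf{type}(x,y)\in J\cup\{\bot\}$ such that:

1. $u(X)$ is distributed as the first marginal of $\pi^*$.
2. Each $x$ in the support of $X$ has exactly $N_{u(x)j}$ labels of type $j$, for every $j\in J$.
3. For every $\pi\in\Pi$, the following $Z_\pi$ is a witness. Given $x$, draw $j\sim\pi(\cdot\mid u(x))$ and output a uniform label of type $j$.

We allow these conditions to hold only for $n$ in an infinite set $I$, and take all asymptotics along $I$. Outside $I$, the source and its witnesses are constant.

**Lemma 5.2.** *If a source realizes a pattern, there is a polynomial $T_0$ with the following property. For every $s\in\mathsf{Ind}(g^*;T_0,\varepsilon)$ there are $\pi\in\Pi$ and a simulator $\tilde s$, at statistical distance $O(\varepsilon)+\mathrm{negl}(n)$ from $s$, such that*
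$$\mathsf H_\varphi(\tilde s)\le\mathsf H_\varphi(Z_\pi|X)\qquad\text{for every entropy notion }\varphi.$$

*Proof.* Let $T_0$ bound the size of the tests $\mathsf{type}(x,y)=j$ for $j\in J\cup\{\bot\}$. Since $Z_{\pi^*}$ is a witness, each of these events has the same probability under $s$ and under $Z_{\pi^*}$, up to $\varepsilon'=\varepsilon+\mathrm{negl}(n)$.

First replace each label of type $\bot$ by an arbitrary label with a type in $J$. This changes the label with probability at most $\varepsilon'$. The resulting joint law $\pi'$ of mode and type is supported on $E$. It has the correct mode marginal, and each type probability is correct up to $2\varepsilon'$. By Hoffman's bound, some $\pi\in\Pi$ is within $O(\varepsilon')$ of $\pi'$.

For each mode $u$, resample the type using an optimal coupling of $\pi'(\cdot|u)$ and $\pi(\cdot|u)$. When the type changes, output an arbitrary label of the new type. This changes the label with probability $O(\varepsilon')$ and gives a simulator $\tilde s$ whose mode–type law is exactly $\pi$.

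Fix $u$. For each $x$ of mode $u$, list the labels by type, so that all the vectors $\tilde s(x)$ lie in one simplex. Average them over $x$ conditioned on its mode, and over all type-preserving permutations. The result is the conditional law of $Z_\pi$ in mode $u$. Symmetry and convexity of $\varphi$ give the inequality. ∎

**Lemma 5.3.** *Suppose $w$ is not SAT-easy, and let $K\ge1$ be polynomially bounded. Every pattern with edge multiplicities in $\{2^0,2^1,\dots,2^K\}$ is realized by a source of length $\lceil\log_2|J|\rceil+K(w+1)$.*

*Proof.* Take $\mathcal D_0,\mathcal D_1$ and $I$ from Lemma 3.1. Draw a mode $u$ from its marginal. The string $X$ consists of the following circuits, with all random choices independent.

- There is a tag $C_{u'}$ for each $u'\in U$. It is drawn from $\mathcal D_1$ if $u'=u$ and from $\mathcal D_0$ otherwise.
- There is a pair $(C_{j,i,0},C_{j,i,1})$ for each $j\in J$ and $i\in[K]$.
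  - If $N_{uj}=0$, both are drawn from $\mathcal D_0$.
  - If $N_{uj}=2^k$ and $i\le k$, both are drawn from $\mathcal D_1$.
  - If $N_{uj}=2^k$ and $i>k$, a uniformly chosen one is drawn from $\mathcal D_1$ and the other from $\mathcal D_0$.

The tags determine $u$. A label $(j,b_1,z_1,\dots,b_K,z_K)$ has type $j$ if $C_{j,i,b_i}(z_i)=1$ for all $i$. All other labels have type $\bot$. There are exactly $N_{uj}$ labels of type $j$. Put $Y=Z_{\pi^*}$.

It remains to check Item 3 of Definition 5.1. Condition $(X,Z_\pi)$ on the mode and type $(u,j)$. The bits $b_i$ are independent and uniform, whether pair $i$ has one satisfiable member or two. The opened pairs $(C_{j,i,b_i},z_i)$ are independent samples from $\mathcal D_1$ together with their solutions. Given the $b_i$ and the positions of the satisfiable circuits, each unopened circuit is independent of everything else.

We can therefore replace the unopened circuits, one at a time, by samples from $\mathcal D_0$. Each step is indistinguishable, because the rest of the sample can be fixed as advice. There are polynomially many steps, and the final distribution depends only on $j$. All $\pi\in\Pi$ have the same type marginal, so all the pairs $(X,Z_\pi)$ are indistinguishable. ∎

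### 5.2 Separating Any Two Notions

*Proof of Theorem 2.5 (and of Theorem 1.3, Item 2).* Choose $d\ge2$ such that $\varphi_1,\varphi_2$ are linearly independent on $\Delta_d$. Let $\Omega$ be the set of relative interior points at which both are differentiable. It has full measure by convexity, and it is invariant under permutations. Let $\partial$ denote the derivative in direction $\mathbf e_1-\mathbf e_2$, and define
$$\mathcal S=\{(\partial\varphi_1(v),\partial\varphi_2(v)):v\in\Omega\}\subseteq\mathbb R^2.$$
Swapping the first two coordinates shows that $\mathcal S=-\mathcal S$.

We claim that $\mathcal S$ spans $\mathbb R^2$. Otherwise some nontrivial linear combination $\chi$ of $\varphi_1,\varphi_2$ has $\partial\chi=0$ on $\Omega$. By symmetry, its derivative in every direction $\mathbf e_i-\mathbf e_j$ vanishes there. Since $\chi$ is locally Lipschitz on the interior, it is constant on the interior. It is also continuous on $\Delta_d$ and zero at the vertices. So $\chi=0$, contradicting independence.

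Two independent vectors of $\mathcal S$ generate a full-rank lattice, which meets every open quadrant. Since $\mathcal S=-\mathcal S$, each lattice point is a sum of elements of $\mathcal S$. Hence there are points $v^u\in\Omega$, indexed by $u\in\mathbb Z_r$ and possibly repeated, with
$$\sum_u\partial\varphi_1(v^u)>0>\sum_u\partial\varphi_2(v^u). \tag{4}$$
By doubling the list, we may assume $r\ge2$.

Build a pattern with $U=\mathbb Z_r$ and $J=\mathbb Z_r\cup\{(u,i):u\in U,\ 3\le i\le d\}$. The neighbors of mode $u$, in order, are
$$u,\quad u+1,\quad (u,3),\ \dots,\ (u,d).$$
All multiplicities are $1$. Under $\pi^*$, the mode is uniform, and its neighbors have conditional probabilities $v^u$.

Consider $\pi\in\Pi$. Each type $(u,i)$ has only one neighbor, so the mass on its edge is forced. Thus $\pi(\cdot|u)=v^u+\theta_u(\mathbf e_1-\mathbf e_2)$ for some $\theta_u$. The marginal constraint for type $u$ gives $\theta_u=\theta_{u-1}$. So $\Pi$ is a segment $\{\pi_\theta\}$ with $\theta=0$ in its interior.

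Put $w=\max(1,\ell-\lceil\log_2|J|\rceil-1)$. This is not SAT-easy, since a constant number of extra inputs can be searched exhaustively. Realize the pattern by Lemma 5.3 with $K=1$. For large $n\in I$ we have $w>1$, since otherwise $\mathcal D_0$ and $\mathcal D_1$ would be distinguishable. After discarding finitely many $n$, the source therefore has length $\ell$.

The functions
$$f_i(\theta)=\mathsf H_{\varphi_i}(Z_{\pi_\theta}|X)=-\frac1r\sum_u\varphi_i\big(v^u+\theta(\mathbf e_1-\mathbf e_2)\big)$$
are concave and independent of $n$. By (4), $f_1'(0)<0<f_2'(0)$. Choose $\theta_0,\gamma>0$ such that
$$f_1(-\theta_0)\ge f_1(0)+2\gamma,\qquad f_2(\theta_0)\ge f_2(0)+2\gamma,$$
and let $Z_1,Z_2$ correspond to $-\theta_0,\theta_0$ respectively.

By Lemma 5.2, for any witness $Z$ there is $\theta=\theta(n)$ with $\mathsf H_{\varphi_i}(Z|X)\le f_i(\theta)+\mathrm{negl}(n)$ for both $i$. Concavity gives $f_1(\theta)\le f_1(0)$ if $\theta\ge0$, and $f_2(\theta)\le f_2(0)$ if $\theta\le0$. In either case $Z$ loses at least $\gamma$ for large $n\in I$. ∎

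### 5.3 Shannon Entropy versus Min-Entropy

*Proof of Theorem 2.6.* Take $U=J=\{0,1\}$ with all four edges and $\pi^*$ uniform. Set
$$N_{00}=1,\qquad N_{01}=N_{10}=2^{k_1},\qquad N_{11}=2^{2k_2}.$$
Realize this pattern by Lemma 5.3 with $w=n$. The coupling supported off the diagonal gives average min-entropy $k_1$. The coupling supported on the diagonal gives Shannon entropy $k_2$.

Every $\pi\in\Pi$ puts the same mass $\theta$ on $(0,0)$ and on $(1,1)$. Therefore
$$2^{-\mathsf H_{\text{avg-min}}(Z_\pi|X)}\ge\theta,\qquad\mathsf H_{\mathrm{Sh}}(Z_\pi|X)\le1+k_1+2k_2\theta.$$
By Lemma 5.2, every witness satisfies both inequalities for a common $\theta$, up to negligible error. Eliminating $\theta$ proves the theorem. ∎

## 6 Approximate Universality

### 6.1 Unconditional Guarantees

*Proof of Theorem 2.7, Items 1 and 2.* For Item 1, let $\mathcal W$ be the set of joint distributions with first marginal $\mu$, and put $\rho=1/2$. For Item 2, let $\mathcal W$ contain all joint distributions, and put $\rho=1$. In both cases,
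$$\mathsf G_m(\omega)=1-\sum_x\mathsf{top}_m(\omega(x,\cdot))$$
is continuous and concave on $\mathcal W$.

Let $\omega^*$ be the law of $(X,Y)$. Fix a polynomial $T'$ large enough for the threshold tests below, whose size bounds do not depend on $T'$. Let $F_m$ be the maximum of $\mathsf G_m$ over the members of $\mathcal W$ that are $(T',\varepsilon)$-indistinguishable from $\omega^*$. We need an $\omega\in\mathcal W$ that makes all of the following nonnegative:
$$\mathbb E_{\omega^*}D-\mathbb E_\omega D+\varepsilon\qquad(D\text{ of size at most }T),$$
$$\mathsf G_m(\omega)-\rho(1-m/m')F_{m'}+2\varepsilon\qquad(m\le m').$$
Suppose there is none.

**A dual certificate.** By minimax, there are nonnegative weights $\beta_D$ and $\lambda_{m,m'}$, of total sum $1$, whose combination of these functions is negative throughout $\mathcal W$. Put
$$\lambda=\sum_{m\le m'}\lambda_{m,m'},\qquad G=\sum_{m\le m'}\lambda_{m,m'}\mathsf G_m,\qquad\gamma_k=\sum_{m\le k}\lambda_{m,k}(1-m/k).$$
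Note that $\sum_k\gamma_k\le\lambda$.

The function $\sum_D\beta_DD$ is the expectation of a random circuit, which is zero with probability $\lambda$. By Hoeffding's inequality and a union bound, it is uniformly within $\varepsilon/4$ of an average $f$ of $O((|X|+\ell)/\varepsilon^2)$ circuits of size $T$. Hence every $\omega\in\mathcal W$ satisfies
$$G(\omega)-\mathbb E_\omega f+\mathbb E_{\omega^*}f<\rho\sum_k\gamma_kF_k-\varepsilon/2-\varepsilon\lambda.$$

For Item 1, define
$$c(x)=\max_{v\in\Delta_L}\big(G(v)-\langle v,f(x,\cdot)\rangle\big).$$
For Item 2, let $c(x)$ be the constant function equal to the maximum of this expression over all $x$. In both cases some $\omega\in\mathcal W$ has $G(\omega)-\mathbb E_\omega f=\mathbb E\,c(X)$. Therefore
$$\mathbb E_{\omega^*}[f+c]<\rho\sum_k\gamma_kF_k-\varepsilon/2-\varepsilon\lambda. \tag{5}$$

**The certificate gives guessing lists.** Taking $v$ to be a point mass shows that $f(x,y)+c(x)\ge0$ everywhere. Let $\Lambda_k=\gamma_1+\dots+\gamma_k$. If $v$ is uniform on $k$ labels, then
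$$G(v)\ge\sum_{m\le m'\le k}\lambda_{m,m'}(1-m/k)\ge\Lambda_k.$$
So $f(x,\cdot)+c(x)$ averages at least $\Lambda_k$ on any $k$ labels. In particular, fewer than $k$ labels have $f(x,y)+c(x)<\Lambda_k$. Guessing all of them shows that
$$\mathsf G_k(\omega')\le\Pr_{\omega'}[f+c\ge\Lambda_k]\qquad\text{for every }\omega'\in\mathcal W. \tag{6}$$
Also, for every real $z$,
$$\sum_k\gamma_k\,\mathbb I[z\ge\Lambda_k]\le z_+:=\max(z,0), \tag{7}$$
because the left side is either zero or the largest $\Lambda_k$ not exceeding $z$.

**Item 2.** Here $c$ is constant, so the event in (6) is a test of size $T'$. Thus $F_k\le\Pr_{\omega^*}[f+c\ge\Lambda_k]+\varepsilon$. By (7) and $f+c\ge0$,
$$\sum_k\gamma_kF_k\le\mathbb E_{\omega^*}[f+c]+\varepsilon\lambda.$$
This contradicts (5).

**Item 1.** Here $c$ may be inefficient, and we use the sampler. Let $t=\lceil2/\varepsilon\rceil$, choose independent coin strings $r_1,\dots,r_t$, and put
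$$q(x)=\min_{i\le t}f(x,A(x;r_i)).$$
Given $X$, the value $f(X,Y)$ and these $t$ values are independent and identically distributed. Hence $\Pr[f(X,Y)<q(X)]\le1/(t+1)$. Fix coins for which this probability is at most $\varepsilon/2$. Since $f,q\in[0,1]$,
$$\mathbb E_{\omega^*}(f-q)_+\le\mathbb E_{\omega^*}[f-q]+\varepsilon/2.$$
Also $c+q\ge0$ everywhere, because $q(x)$ is a value of $f(x,\cdot)$.

If $f+c\ge\Lambda_k$, then $2(f-q)\ge\Lambda_k$ or $2(c+q)\ge\Lambda_k$. The first event is a test of size $T'$. The second depends only on $x$, so it has the same probability under every member of $\mathcal W$. By (6),
$$F_k\le\Pr_{\omega^*}[2(f-q)\ge\Lambda_k]+\Pr_{\omega^*}[2(c+q)\ge\Lambda_k]+\varepsilon.$$
Applying (7) to both terms gives
$$\begin{aligned}
\sum_k\gamma_kF_k&\le2\,\mathbb E_{\omega^*}(f-q)_++2\,\mathbb E_{\omega^*}[c+q]+\varepsilon\lambda\\
&\le2\,\mathbb E_{\omega^*}[f+c]+\varepsilon+\varepsilon\lambda.
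\end{aligned}$$
Dividing by $2$ contradicts (5). ∎

*Proof of Theorem 2.7, Item 3.* Let $F_m$ be the maximum of $\mathsf G_m$ on $\mathsf{Ind}(g^*;T,\varepsilon)$, and let $r=\lceil\log_2(1/\delta)\rceil$. For $i\in[r]$, let $m_i$ be the largest $m$ with $F_m\ge2^{-i}$, and let $s_i$ attain $F_{m_i}$. If there is no such $m$, put $s_i=g^*$. The average $s$ of the $s_i$ lies in $\mathsf{Ind}(g^*;T,\varepsilon)$.

If $F_m<\delta$, there is nothing to prove. Otherwise choose $i\in[r]$ with $2^{-i}\le F_m\le2^{1-i}$. Then $m\le m_i$. By concavity and nonnegativity,
$$\mathsf G_m(s)\ge\mathsf G_m(s_i)/r\ge\mathsf G_{m_i}(s_i)/r\ge F_m/(2r).\qquad∎$$

### 6.2 Matching Lower Bounds

Call a nonempty proper subset $E'$ of a pattern's edges *heavy* if every multiplicity in $E'$ is at least $2^n$ times every multiplicity outside $E'$.

**Lemma 6.1.** *Suppose a source realizes a pattern and has ratio $\rho$ at accuracy $\delta$. Then a single $\pi\in\Pi$ satisfies*
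$$\pi(E')\ge\rho\max_{\pi'\in\Pi}\pi'(E')-\delta\qquad\text{for every heavy }E'.$$

*Proof.* Take $T\ge\max(T_0,n)$ in Definition 2.8, and let $s$ be the resulting simulator. Each $\mathsf G_m$ is $1$-Lipschitz in statistical distance. So Lemma 5.2 gives $\pi_n\in\Pi$ with $\mathsf G_m(s)\le\mathsf G_m(Z_{\pi_n}|X)+o(1)$, uniformly in $m$.

Fix a heavy $E'$, and let $N$ be the largest multiplicity outside it. Put $m=nN$ and $m'=n^2N$. For $n\ge|J|$, in each mode $m$ guesses cover all labels on edges outside $E'$. Hence $\mathsf G_m(Z_{\pi_n}|X)\le\pi_n(E')$.

Under any $Z_{\pi'}$, each label on an edge of $E'$ has conditional probability at most $1/(2^nN)$. Hence $\mathsf G_{m'}(Z_{\pi'}|X)\ge\pi'(E')-n^22^{-n}$.

Since $Z_{\pi'}$ is a witness, Definition 2.8 gives $\pi_n(E')\ge\rho\,\pi'(E')-\delta-o(1)$. Take $\pi$ to be a limit point of the $\pi_n$. ∎

*Proof of Theorem 2.9, Item 1.* Fix $r\ge1$. Take the complete bipartite graph on $U=J=\{0,\dots,r\}$, with $N_{uj}=p^{1+u+j}$. Let $\pi^*$ be a product distribution in which each marginal is uniform on the list
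$$\underbrace{0,\dots,0}_{r},\,1,2,\dots,r.$$

**The source.** We use a rerandomization idea from leakage-resilient cryptography [BKKV10]. Let $d=r+2$ and draw a mode $u$. Choose $(\mathbf b,\mathbf M)$ uniformly subject to
$$\mathbf b\in\mathbb F_p^d\setminus\{0\},\qquad\mathbf M\in\mathbb F_p^{d\times d},\qquad\mathbf M\mathbf b=0,\qquad\dim\ker\mathbf M=1+u.$$
Set
$$X=([\mathbf b]_1,[\mathbf M]_2),\qquad Y=(j,\mathbf z,[\xi\mathbf b]_1).$$
Here $j$ is drawn independently from the type marginal, and $\mathbf z\in\mathbb F_p^j$ and $\xi\in\mathbb F_p$ are uniform. Labels are padded with zeros to a common length. A small circuit samples $Y$ from $X$ up to negligible error, and we take its output as the actual label.

A well-formed label $(j,\mathbf z,[\mathbf w]_1)$ has type $j$ if $\mathbf M\mathbf w=0$, which the pairing can test. All other labels have type $\bot$. The string $X$ determines $u$, and there are exactly $p^{1+u+j}$ labels of type $j$. Conditioned on $(u,j)$, the variable $Z_\pi$ is $(j,\mathbf z,[\mathbf w]_1)$ with $\mathbf w$ uniform in $\ker\mathbf M$. We show in two steps that it is a witness.

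First fix $\mathbf M$, and let the columns of $\mathbf Q$ be a basis of its kernel. Up to negligible statistical distance, the matrices $(\mathbf b,\mathbf w)$ and $(\mathbf b,\xi\mathbf b)$ both have the form $\mathbf Q\mathbf R$. Here $\mathbf R$ is a uniform $(1+u)\times2$ matrix, of full rank in the first case and of rank one in the second. Rank hiding in $\mathbb G_1$ lets us replace $\mathbf w$ by $\xi\mathbf b$.

Next fix $\mathbf b$, and let the rows of $\mathbf P$ be a basis of $\mathbf b^\perp$. Then $\mathbf M=\mathbf R\mathbf P$, where $\mathbf R$ is a uniform $d\times(d-1)$ matrix of rank $r+1-u\ge1$. Rank hiding in $\mathbb G_2$ lets us change this rank to one.

The resulting distribution depends only on $j$. The second step leads to the same distribution when applied to $(X,Y)$. Thus the source realizes the pattern.

**The ratio.** For $t=1,\dots,2r$, the set $E_t=\{(u,j):u+j\ge t\}$ is heavy. Every $\pi\in\Pi$ satisfies
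$$\sum_t\pi(E_t)=\mathbb E[u]+\mathbb E[j]=(r+1)/2.$$
The $i$-th largest entry of our list is at least $r+1-i$. Given $t$, put $k=2r+1-t$. For $i\le k$, match the $i$-th largest mode entry to the $(k+1-i)$-th largest type entry, and match the remaining entries arbitrarily. Each of the first $k$ pairs has sum at least $t$. Therefore
$$\sum_t\max_{\pi'\in\Pi}\pi'(E_t)\ge\sum_{t=1}^{2r}\frac{2r+1-t}{2r}=\frac{2r+1}2.$$
Summing Lemma 6.1 over $t$ gives $(r+1)/2\ge\rho(2r+1)/2-2r\delta$. Letting $r\to\infty$ yields $\rho\le1/2+2\delta$. ∎

*Proof of Theorem 2.9, Item 2.* Let $r=\lfloor\log_2(1/\delta)\rfloor$. Take directed cycles of lengths $2^1,\dots,2^r$ that share one vertex $o$ and are otherwise disjoint. Let both $U$ and $J$ be their vertex set, so $|U|\le2^{r+1}$. The pattern has two kinds of edges:

- each $(u,u)$, with multiplicity $1$;
- each arc $(u,j)$ of cycle $i$, with multiplicity $2^{n(r+1-i)}$.

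Let $\pi^*$ be uniform on the edges $(u,u)$. Realize the pattern by Lemma 5.3 with $w=n$.

For $\pi\in\Pi$, the matrix $|U|\pi$ is doubly stochastic, so its off-diagonal part is a circulation. Every vertex other than $o$ has one incoming and one outgoing arc. The circulation therefore has a constant value $\theta_i\ge0$ on cycle $i$. The row of $o$ gives $\sum_i\theta_i\le1$.

Let $E_k$ consist of the arcs of cycles $1,\dots,k$. This set is heavy, and $\pi(E_k)=\sum_{i\le k}2^i\theta_i/|U|$. The coupling with $\theta_k=1$ gives it mass $2^k/|U|$. By Lemma 6.1, a single $\pi$ satisfies
$$\sum_{i\le k}2^{i-k}\theta_i\ge\rho-\delta|U|2^{-k}\qquad\text{for }k=1,\dots,r.$$
The left sides sum to at most $2$, and $\delta|U|\le2$. Hence $2\ge r\rho-2$, so $\rho\le4/r$. ∎

## References

- [BHHO08] D. Boneh, S. Halevi, M. Hamburg, R. Ostrovsky. Circular-secure encryption from decision Diffie–Hellman. CRYPTO 2008.
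- [BKKV10] Z. Brakerski, Y. T. Kalai, J. Katz, V. Vaikuntanathan. Overcoming the hole in the bucket: public-key cryptography resilient to continual memory leakage. FOCS 2010.
- [BSW03] B. Barak, R. Shaltiel, A. Wigderson. Computational analogues of entropy. RANDOM 2003.
- [CDV24] S. Casacuberta, C. Dwork, S. Vadhan. Complexity-theoretic implications of multicalibration. STOC 2024.
- [CMV13] S. Chakraborty, K. S. Meel, M. Y. Vardi. A scalable approximate model counter. CP 2013.
- [DKRRY21] C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, G. Yona. Outcome indistinguishability. STOC 2021.
- [GPT26] P. Gopalan, M. Prabhakaran, P. Tankala. Universal hardness from masking channels. arXiv:2611.05296.
- [GW11] C. Gentry, D. Wichs. Separating succinct non-interactive arguments from all falsifiable assumptions. STOC 2011.
- [HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.
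- [HLR07] C.-Y. Hsiao, C.-J. Lu, L. Reyzin. Conditional computational entropy, or toward separating pseudoentropy from compressibility. EUROCRYPT 2007.
- [Hof52] A. J. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards, 1952.
- [HV25] L. Hu, S. Vadhan. Generalized and unified equivalences between hardness and pseudoentropy. arXiv:2507.05972.
- [JP14] D. Jetchev, K. Pietrzak. How to fake auxiliary input. TCC 2014.
- [KPWW16] S. Krenn, K. Pietrzak, A. Wadia, D. Wichs. A counterexample to the chain rule for conditional HILL entropy. Computational Complexity 25(3), 2016.
- [NS09] M. Naor, G. Segev. Public-key cryptosystems resilient to key leakage. CRYPTO 2009.
- [Rey11] L. Reyzin. Some notions of entropy for cryptography. ICITS 2011.
- [Sio58] M. Sion. On general minimax theorems. Pacific J. Math., 1958.
- [Skó13] M. Skórski. A convex analysis approach to computational entropy. arXiv:1305.3288.
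- [Sto83] L. Stockmeyer. The complexity of approximate counting. STOC 1983.
- [TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
- [VV86] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. Theoret. Comput. Sci., 1986.
- [VZ12] S. Vadhan, C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. STOC 2012.
- [Zhe14] C. J. Zheng. A uniform min-max theorem and characterizations of computational randomness. PhD thesis, Harvard University, 2014.
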